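# IMPROVING ON LEAST SQUARES FOR EVERY DESIGN DENSITY: THE EFFECT OF ONE UNLABELLED OBSERVATION

Claude

*Autonomous unpublished manuscript*

In the model $Y=X\beta_0+\varepsilon$, where the $p$-dimensional covariate $X$ has an unknown density $f$, ridge regression and many other estimators arise by fitting a linear function to a nonparametric estimate. We ask whether any of them, with windows chosen from the data, predicts at least as well as least squares for every $\beta_0$ and every $f$ of bounded support. For normal errors and sample size $n\ge 3p$ we prove that no estimator of $\beta_0$ does, except least squares itself. The answer is reversed if $p\ge3$, $n\ge p+2$ and one further value of $X$ is observed without its response. There is then an estimator, not depending on $f$, whose mean-squared error matrix is strictly smaller than that of least squares whenever the latter is finite. The errors may be normal with unknown variance, or nonnormal with known bounds on the variance and third absolute moment. For $n\ge p(p+5)/2$ the estimator can be taken to be least squares with one imputed response.

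*AMS subject classifications.* Primary 62J05, 62C15; secondary 62J07.

*Key words and phrases.* Linear regression, ridge regression, admissibility, random design, unlabelled data.

## 1. Introduction and statement of the results

Consider the model $Y=X\beta_0+\varepsilon$, in which $X$ is a $p$-dimensional row vector with unknown density $f$, and $\varepsilon$ is independent of $X$ with mean $0$ and variance $\sigma^2$. From a sample $(X_1,Y_1),\dots,(X_n,Y_n)$, Cristóbal Cristóbal, Faraldo Roca and González Manteiga (1987) estimate $\beta_0$ by minimizing

$$(1.1)\qquad \int(\hat\alpha_n(x)-x\beta)^2\,d\Omega_n(x),$$

where $\hat\alpha_n$ estimates the regression function and $\Omega_n$ is a weighting function. They show that kernel choices give the ordinary and generalized ridge estimators, the windows determining the ridge factors. They end by suggesting that improved estimators be sought elsewhere in this class.

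Their target $\beta_0$ minimizes $\psi(\beta)=E[(Y-X\beta)^2]$, and their consistency theorem allows any $f$ of bounded support. In these terms an estimator $\tilde\beta$ has risk

$$(1.2)\qquad R(\tilde\beta)=E[\psi(\tilde\beta)]-\sigma^2=\operatorname{tr}\{\Sigma_fM(\tilde\beta)\},\qquad \Sigma_f=E[X^tX],$$

where

$$(1.3)\qquad M(\tilde\beta)=E[(\tilde\beta-\beta_0)(\tilde\beta-\beta_0)^t]$$

is its mean-squared error matrix. Can the windows, or anything else in (1.1), be chosen from the data so as to improve on the least-squares estimator $b$ *for all $\beta_0$ and all such $f$ at once*? Since $\Omega_n$ ordinarily estimates the law of $X$ and needs no responses, we also allow $m\ge0$ further independent observations of $X$ whose responses are not seen.

The improvements known to us depend on the parameter or on the design. The ridge factors that reduce (1.3) in Theobald (1974) depend on $\beta_0$, and Janssen, Swanepoel and Veraverbeke (2001) discuss how the gain from presmoothing depends on the support of $f$. For normal $X$ and $p\ge3$, Stein (1960) and Baranchik (1973) improve on $b$ in the sense of (1.2) without knowing $\Sigma_f$; see also Dicker (2012). Huber and Leeb (2012) show that the James–Stein estimator can lose this advantage conditionally on the design.

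For a fixed design and normal errors, $xb$ is admissible for each $x$ [Cohen (1965)], so (1.3) cannot be reduced for all $\beta_0$. Brown (1990) discovered that averaging over normal covariates of known mean can make the estimate of a single coefficient inadmissible, and Spiess (2017) obtains a related gain for an exogenous treatment. These results use information about the law of $X$.

Let $\mathcal F$ be the class of infinitely differentiable densities of bounded support.

**THEOREM 1.4.** *Let $n\ge3p$ and $\varepsilon\sim N(0,1)$. Let $\tilde\beta$ be a measurable function of the sample and of $m$ unlabelled observations, such that $R(\tilde\beta)\le R(b)$ for all $\beta_0\in R^p$ and all $f\in\mathcal F$. If*

(a) *$m=0$, or*

(b) *$p\le2$,*

*then $\tilde\beta=b$ almost everywhere.*

Thus when $n\ge3p$, every rule for choosing ridge factors, windows or kernels from the sample either reproduces least squares or is strictly worse for some $\beta_0$ and $f$. This holds however large $p$ is, and the conclusion persists in any larger model containing this one. Part (b) is the classical low-dimensional phenomenon, included for completeness.

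The proof of part (a) first uses rare distant covariate values to pass from (1.2) to (1.3). Rare covariate values also drive the distribution-free lower bounds on rates in Shamir (2015); see Mourtada, Vaškevičius and Zhivotovskiy (2021). We then apply the method of Blyth (1951), in the form of Brown and Hwang (1982), with a matrix-valued prior weight whose divergence vanishes.

One unlabelled observation $X_0$ is enough to change the answer. Write $\mathcal X$ for the unordered set $\{X_0,X_1,\dots,X_n\}$, and $A\prec B$ when $B-A$ is positive definite.

**THEOREM 1.5.** *Let $p\ge3$ and $m=1$, and suppose that either*

(i) *$n\ge p+1$, and $\sigma^2\ge1/L$ and $E|\varepsilon|^3\le L$ for a known constant $L$; or*

(ii) *$n\ge p+2$, and $\varepsilon$ is normal with unknown variance $\sigma^2>0$.*

*Then*

(a) *there is an estimator $\tilde\beta$ such that, for every density $f$, every $\beta_0$ and every such error law,*

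$$(1.6)\qquad E[(\tilde\beta-\beta_0)(\tilde\beta-\beta_0)^t\mid\mathcal X]\prec E[(b-\beta_0)(b-\beta_0)^t\mid\mathcal X]\quad\text{a.s.;}$$

(b) *if also $n\ge p(p+5)/2$, then $\tilde\beta$ can be taken to be the least-squares estimator for the sample augmented by $(X_0,\hat Y_0)$, where $\hat Y_0$ is a suitable function of the data.*

Whenever $M(b)$ is finite, (1.6) gives $M(\tilde\beta)\prec M(b)$. The regression function is then estimated better at every point $x\neq0$, and hence under any law of future covariates with finite nonzero second moment. The estimator in (b) belongs to the class (1.1): $\Omega_n$ is the empirical distribution of $X_0,\dots,X_n$, and $\hat\alpha_n$ takes the values $\hat Y_0,Y_1,\dots,Y_n$ at these points.

Given $\mathcal X$, the unlabelled point is uniformly distributed among $n+1$ known points. The design therefore has a *known* conditional law, and Brown's phenomenon becomes available without any knowledge of $f$. Averaging over the omitted point is a familiar device in distribution-free prediction [Forster and Warmuth (2002)], and the Taylor expansion that handles nonnormal errors follows James and Stein (1961). The main work is to improve all linear functions simultaneously with only $n+1$ possible designs.

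Since $M(b)$ is finite for $f\in\mathcal F$ and $n\ge p+2$ [see (2.1)], the theorems combine as follows.

**COROLLARY 1.7.** *Let $n\ge3p$ and let the errors be normal. There is an estimator with $R(\tilde\beta)\le R(b)$ for all $\beta_0$, all $\sigma^2>0$ and all $f\in\mathcal F$, with strict inequality somewhere, if and only if $p\ge3$ and $m\ge1$.*

Finally, Theorem 1.5 establishes the sign of the gain but gives no useful bound on its size. This is consistent with the absence of a first-order gain from unlabelled data in a correct linear model [Azriel et al. (2022)]. We do not settle the case $m=0$, $p+2\le n<3p$. Models with an intercept are not covered, since $X$ is assumed to have a density.

## 2. Proofs

We write $\beta$ for $\beta_0$, $X(n)$ and $Y(n)$ for the design matrix and response vector, and $S=X^t(n)X(n)$. The determinant of $A$ is $|A|$, and $\varphi$ is the standard normal density on $R^p$. The positive constants $c$ and $C$ may change from line to line.

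**Proof of Theorem 1.4.** If the rows of $X(n)$ are independent with densities bounded by $C\varphi(x-\mu_i)$, then for all choices of the $\mu_i$,

$$(2.1)\qquad E[\{(S^{-1})_{kk}\}^l]\le C^nE[(\chi^2_{n-p+1})^{-l}],\qquad l>0.$$

Indeed, $1/(S^{-1})_{kk}$ is the squared distance of column $k$ from the span of the others. For $N(\mu_i,I)$ rows this is conditionally a noncentral $\chi^2_{n-p+1}$ variable, which is stochastically larger than a central one. The bound is finite when $n-p+1>2l$.

(a) In view of part (b), we may assume $p\ge3$.

(I) *Reduction to mean-squared error matrices.* Fix $\beta$, $f\in\mathcal F$ and a row vector $v$. For $r>1$ put

$$f_r(x)=(1-r^{-1})f(x)+r^{-1}f(x-rv).$$

Then $f_r\in\mathcal F$, and $\Sigma_{f_r}/r\to v^tv$ as $r\to\infty$. With probability $(1-r^{-1})^n$ the whole sample comes from the first component. Hence

$$M_{f_r}(\tilde\beta)\succeq(1-r^{-1})^nM_f(\tilde\beta),\qquad M_{f_r}(b)=(1-r^{-1})^nM_f(b)+O(r^{-1}),$$

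the second relation following from $M(b)=E[S^{-1}]$ and (2.1). Dividing the assumed risk inequality at $f_r$ by $r$ and letting $r\to\infty$ gives $vM_f(\tilde\beta)v^t\le vM_f(b)v^t$.

Apply this to the $N(0,A^{-1})$ density multiplied by smooth cutoffs increasing to $1$, and renormalized. The normalizing constants cancel. Monotone convergence shows that for $X\sim N(0,A^{-1})$, for all $\beta$, all $A\succ0$ and all $Q\succeq0$,

$$(2.2)\qquad E[(\tilde\beta-\beta)^tQ(\tilde\beta-\beta)]\le E[(b-\beta)^tQ(b-\beta)].$$

(II) *A weight with zero divergence.* Put

$$\nu=2p-\tfrac12,\qquad \kappa=\frac1{\nu-p},\qquad q=(p-1)(1-\kappa)=p-2+\frac1{2p-1}.$$

Note that $p-2<q<p-1$. For $\beta\ne0$ and $\Lambda\succ0$ define

$$Q(\beta,\Lambda)=\frac{\Lambda^{-1}\beta\beta^t\Lambda^{-1}}{(\beta^t\Lambda^{-1}\beta)^{1+q/2}},\qquad W(\theta)=\|\theta\|^{-q}\Big\{\kappa I+(1-\kappa)\frac{\theta\theta^t}{\|\theta\|^2}\Big\}.$$

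We claim that, with $c$ depending only on $p$,

$$(2.3)\qquad \int_{\Lambda\succ0}Q(\beta,\Lambda)\,|\Lambda|^{(\nu-p-1)/2}e^{-\operatorname{tr}(\Lambda S)/2}\,d\Lambda=c\,|S|^{-\nu/2}S^{1/2}W(S^{1/2}\beta)S^{1/2}.$$

The substitution $\Lambda=S^{-1/2}\Lambda_0S^{-1/2}$ reduces the claim to $S=I$. Homogeneity and rotation reduce it further to $\beta=e_1$. The integral is then a multiple of an expectation over a standard Wishart matrix with $\nu$ degrees of freedom.

Partition $\Lambda$ after its first row and column, and let $\lambda=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}$ and $\gamma=\Lambda_{22}^{-1}\Lambda_{21}$. Then

$$Q(e_1,\Lambda)=\lambda^{q/2-1}\begin{pmatrix}1\\-\gamma\end{pmatrix}\begin{pmatrix}1\\-\gamma\end{pmatrix}^t.$$

By the usual factorization of the Wishart density [Muirhead (1982), Section 3.2], $\lambda\sim\chi^2_{\nu-p+1}$ is independent of $(\gamma,\Lambda_{22})$. Moreover, $\gamma\mid\Lambda_{22}\sim N(0,\Lambda_{22}^{-1})$ and $E[\Lambda_{22}^{-1}]=I/(\nu-p)$. Thus $E[Q]$ is a finite positive multiple of $\operatorname{diag}(1,\kappa,\dots,\kappa)=W(e_1)$, which proves (2.3).

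Differentiation gives, for $\theta\ne0$,

$$\sum_k\partial_kW_{jk}(\theta)=\{(1-\kappa)(p-1-q)-\kappa q\}\,\theta_j\|\theta\|^{-q-2}=0.$$

Consequently, for $\tau>0$, the matrix $W_\tau(\theta)=W(\theta)e^{-\tau\|\theta\|^2/2}$ has divergence $-\tau W_\tau(\theta)\theta$.

(III) *Integration over the parameters.* In (2.2) take $Q=Q(\beta,\Lambda)$ and $A=\Lambda+I+\tau\beta\beta^t$. Multiply by $|A|^{-n/2}|\Lambda|^{(\nu-p-1)/2}$ and integrate over $(\beta,\Lambda)$. The density of $X(n)$ is proportional to

$$|A|^{n/2}\exp\{-\operatorname{tr}(\Lambda S)/2-\operatorname{tr}S/2-\tau\beta^tS\beta/2\},$$

so the integration over $\Lambda$ is given by (2.3). Put

$$\theta=S^{1/2}\beta,\qquad z=S^{1/2}b,\qquad w=S^{1/2}(\tilde\beta-b),$$

$$d\mu=|S|^{-(\nu+1)/2}e^{-\operatorname{tr}S/2}\,dX(n),\qquad \langle F\rangle=\iint E_\theta[F\mid X(n)]\,d\theta\,d\mu.$$

Tonelli's theorem yields

$$(2.4)\qquad \langle(z+w-\theta)^tW_\tau(z+w-\theta)\rangle\le\langle(z-\theta)^tW_\tau(z-\theta)\rangle.$$

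The measure $\mu$ is finite. For standard normal rows, $|S|$ is a product of independent $\chi^2$ variables with $n,\dots,n-p+1$ degrees of freedom, and $n-p+1>\nu+1$ because $n\ge3p$. The right-hand side of (2.4) is the mass of $\mu$ times $\int\operatorname{tr}W_\tau\,d\theta$, and so is finite. It follows that $I_\tau=\langle w^tW_\tau w\rangle$ is finite and that the cross term is absolutely integrable. Therefore

$$I_\tau\le-2\langle w^tW_\tau(z-\theta)\rangle.$$

For fixed data, $w$ does not depend on $\theta$, and the gradient of the conditional likelihood is $z-\theta$ times the likelihood. Integrate by parts in $\theta$. The origin contributes nothing, since $q<p-1$, and we obtain

$$\langle w^tW_\tau(z-\theta)\rangle=\tau\langle w^tW_\tau\theta\rangle.$$

Schwarz' inequality now gives

$$I_\tau\le4\tau^2\langle\theta^tW_\tau\theta\rangle=C\tau^2\int\|\theta\|^{2-q}e^{-\tau\|\theta\|^2/2}\,d\theta=C\tau^{(q-p+2)/2}.$$

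The bound tends to $0$ as $\tau\downarrow0$, whereas $I_\tau$ is nondecreasing as $\tau\downarrow0$. Hence $I_\tau=0$. Since $W_\tau\succ0$, we have $w=0$ almost everywhere.

(b) Fix $f\in\mathcal F$ vanishing near the origin. Then $E\|S^{-1}\|^2<\infty$: for $p=1$ the variable $S^{-1}$ is bounded, and for $p=2$ this follows from (2.1) and $n\ge6$.

Let $\eta_k(\beta)$ equal $1$ for $\|\beta\|\le k$, equal $2-\log\|\beta\|/\log k$ for $k\le\|\beta\|\le k^2$, and vanish elsewhere. Since $p\le2$, we have $\int\|\nabla\eta_k\|^2\,d\beta\to0$. Put $g=\tilde\beta-b$ and $I_k=\int\eta_k^2E_\beta[g^t\Sigma_fg]\,d\beta$, which is finite by the risk inequality. That inequality and integration by parts give

$$I_k\le-2\int\eta_k^2E_\beta[g^t\Sigma_f(b-\beta)]\,d\beta=4\int\eta_kE_\beta[g^t\Sigma_fS^{-1}\nabla\eta_k]\,d\beta.$$

Hence $I_k\le16\|\Sigma_f\|\,E\|S^{-1}\|^2\int\|\nabla\eta_k\|^2\,d\beta\to0$. So $g=0$ almost everywhere on the set where all covariates lie in $\{f>0\}$. Let $\{f>0\}$ increase to $R^p\setminus\{0\}$ to finish the proof. □

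**Proof of Theorem 1.5.** List the points of $\mathcal X$ in lexicographic order as $x_0,\dots,x_n$, and define $J$ by $X_0=x_J$. Given the list, $J$ is uniform on $\{0,\dots,n\}$. Almost surely every $p$ of the points are linearly independent. We fix such a list and allow constants to depend on it. Put

$$T=\sum_{i=0}^nx_i^tx_i,\qquad u_j=T^{-1/2}x_j^t,\qquad h_j=\|u_j\|^2<1,$$

$$V_j=(I-u_ju_j^t)^{-1}=I+\frac{u_ju_j^t}{1-h_j}.$$

Since $\sum_ju_ju_j^t=I$ and $\sum_jh_j=p$,

$$(2.5)\qquad \sum_{j=0}^n(1-h_j)V_j=(n-p+2)I.$$

Now let $\theta=T^{1/2}\beta$ and $z=T^{1/2}b$. Given $J=j$, we have $z=\theta+\zeta_j$, where $\zeta_j=V_j\sum_{i\ne j}u_i\varepsilon_i$ has mean $0$ and covariance $\sigma^2V_j$. We seek an estimator of the form

$$\tilde\beta=b+T^{-1/2}g_J(z).$$

With $g_j$ evaluated at $\theta+\zeta_j$, inequality (1.6) is equivalent to

$$(2.6)\qquad \Delta=\sum_{j=0}^nE[g_j\zeta_j^t+\zeta_jg_j^t+g_jg_j^t]\prec0.$$

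Write $\operatorname{sym}B=(B+B^t)/2$. We shall construct a real function $H$ and $R^p$-valued functions $N_0,\dots,N_n$, all infinitely differentiable on $R^p\setminus\{0\}$. The function $H$ will be homogeneous of degree $2-p$, the $N_j$ will be homogeneous of degree $1-p$, and they will satisfy

$$(2.7)\qquad \sum_{j=0}^n\operatorname{sym}\{N_j(\xi)\,\xi^tV_j\}=H(\xi)I,$$

$$(2.8)\qquad \int\cos(\xi^t\theta)H(\xi)e^{-\|\xi\|^2/2}\,d\xi\ge c\,(1+\|\theta\|)^{-2}\quad\text{for all }\theta.$$

Step (I) shows that this suffices. Steps (II) and (III) give the constructions for parts (a) and (b).

(I) *From (2.7) and (2.8) to an estimator.* Define

$$\Gamma_j(\theta)=-\int\sin(\xi^t\theta)N_j(\xi)e^{-\|\xi\|^2/2}\,d\xi.$$

Differentiating under the integral and using (2.7) and (2.8), we find

$$(2.9)\qquad \sum_j\operatorname{sym}\{D\Gamma_j(\theta)V_j\}\preceq-c\,(1+\|\theta\|)^{-2}I.$$

Moreover,

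$$(2.10)\qquad \|D^k\Gamma_j(\theta)\|\le C(1+\|\theta\|)^{-1-k},\qquad k=0,1,2.$$

To see this, split the integral for $D^k\Gamma_j$ by a smooth partition of unity into pieces with $\|\xi\|$ of order $2^l$, $l\in\mathbb Z$. After rescaling and four integrations by parts, the $l$th piece is at most

$$C\,2^{l(1+k)}(1+2^l\|\theta\|)^{-4}(1+2^l)^{-4}.$$

Summing over $l$ gives (2.10).

For $a,\rho>0$ put $G_j(z)=\rho^{-1}\Gamma_j(z/\rho)$, $g_j=aG_j$ and $d=\rho+\|\theta\|$. By (2.10), $\|D^kG_j(z)\|\le C(\rho+\|z\|)^{-1-k}$. It follows that, for all $\zeta$,

$$\|G_j(\theta+\zeta)-G_j(\theta)-DG_j(\theta)\zeta\|\le\frac{C\|\zeta\|^2}{\rho d^2},\qquad \|G_j(\theta+\zeta)\|\le\frac Cd\Big(1+\frac{\|\zeta\|}\rho\Big).$$

For $\|\zeta\|\le d/2$ the first bound is Taylor's theorem. For $\|\zeta\|>d/2$ its left-hand side is at most $C/\rho+C\|\zeta\|/d^2$, which suffices. The second bound follows from $d\le(\rho+\|\theta+\zeta\|)(1+\|\zeta\|/\rho)$.

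Insert these bounds in (2.6). Using (2.9), $E\zeta_j=0$, $E[\zeta_j\zeta_j^t]=\sigma^2V_j$ and $E\|\zeta_j\|^3\le CE|\varepsilon|^3$, we obtain

$$(2.11)\qquad \Delta\preceq\frac{-2ca\sigma^2+Ca\rho^{-1}E|\varepsilon|^3+Ca^2(1+\sigma^2\rho^{-2})}{(\rho+\|\theta\|)^2}\,I.$$

Here $c$ and $C$ depend only on the list. Under (i) we have $1/L\le\sigma^2\le L^{2/3}$. Taking $\rho$ large and then $a$ small makes the numerator negative for all permitted error laws, which proves (2.6).

Under (ii), let $s^2$ be the residual sum of squares, and replace $(a,\rho)$ by $(as^2,\rho s)$ with $\rho\ge1$. The estimator is then scale equivariant, so we may take $\sigma=1$. For each $j$, the variable $s^2\sim\chi^2_{n-p}$ is independent of $\zeta_j$, and we may apply (2.11) conditionally on $s$. The ratio $(\rho s+\|\theta\|)/d$ lies between $\min(s,1)$ and $\max(s,1)$. Therefore

$$\Delta\preceq d^{-2}\big\{-2caE[\min(s^2,1)]+Ca\rho^{-1}E[s+s^{-1}]+Ca^2E[(1+s^2)^2]\big\}I.$$

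The expectations are finite because $n-p\ge2$. Again a large $\rho$ and a small $a$ give (2.6).

(II) *The construction for part* (a). Let $Z\sim N_p(0,I)$. For $p\ge3$, the Fourier transform of $\|\xi\|^{2-p}$ is a positive multiple of $\|\theta\|^{-2}$. Hence, for $\Lambda\succ0$,

$$(2.12)\qquad \int\cos(\xi^t\theta)(\xi^t\Lambda\xi)^{1-p/2}e^{-\|\xi\|^2/2}\,d\xi=c_p\,E\Big[\frac{|\Lambda|^{-1/2}}{(\theta+Z)^t\Lambda^{-1}(\theta+Z)}\Big],$$

with $c_p>0$. By Jensen's inequality, $E\|\theta+Z\|^{-2}\ge(p+\|\theta\|^2)^{-1}$.

Let $\mathcal T$ be the family of all three-element subsets of $\{0,\dots,n\}$, and let $\ell$ be their number. For $\omega\in\mathcal T$, $\mathcal S\subset\mathcal T$ and $K>0$ put

$$U_\omega=\sum_{j\in\omega}u_ju_j^t,\qquad \Lambda_{\mathcal S}=I+K\sum_{\omega\in\mathcal S}U_\omega,$$

$$H(\xi)=\sum_{\mathcal S\subset\mathcal T}(-1)^{\#\mathcal S}(\xi^t\Lambda_{\mathcal S}\xi)^{1-p/2}.$$

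Each $U_\omega$ has rank three and $U_\omega\preceq I$. So for nonempty $\mathcal S$ we have $|\Lambda_{\mathcal S}|\ge cK^3$ and $\Lambda_{\mathcal S}\preceq(1+K\ell)I$. The corresponding integral (2.12) is therefore at most $C(1+K\ell)K^{-3/2}$ times the one for $\mathcal S=\emptyset$. Choose $K$ so large that these factors add up to at most $1/2$. Then (2.8) holds.

Write $\xi_j=u_j^t\xi$ and $q_\omega=\xi^tU_\omega\xi=\sum_{j\in\omega}\xi_j^2$. The definition of $H$ is an $\ell$-fold difference of the function $t\mapsto t^{1-p/2}$, with increments $Kq_\omega$. Applying the fundamental theorem of calculus $\ell$ times gives $H=H_1\prod_\omega q_\omega$, where

$$H_1(\xi)=CK^\ell\int_{[0,1]^\ell}\Big(\|\xi\|^2+K\sum_\omega t_\omega q_\omega\Big)^{1-p/2-\ell}dt.$$

This function is smooth away from $0$ and homogeneous of degree $2-p-2\ell$.

Each monomial in the expansion of $\prod_\omega q_\omega$ contains an index from every triple. It therefore omits at most two of the $n+1$ indices, and contains at least $n-1\ge p$ distinct ones. Consequently

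$$\prod_\omega q_\omega=\sum_B\pi_B\prod_{i\in B}\xi_i,$$

where $B$ ranges over the $p$-element sets of indices and the $\pi_B$ are fixed homogeneous polynomials of degree $2\ell-p$ in $\xi_0,\dots,\xi_n$.

Let $\{u_j^B\}_{j\in B}$ be the basis dual to $\{u_j\}_{j\in B}$, so that $\sum_{j\in B}u_j^Bu_j^t=I$. Define

$$P_j=H_1\sum_{B\ni j}\pi_B\Big(\prod_{i\in B\setminus\{j\}}\xi_i\Big)u_j^B.$$

Then $P_j$ is homogeneous of degree $1-p$, and $\sum_jP_j\,\xi_ju_j^t=HI$. Finally put

$$N_j=(1-h_j)\Big\{P_j-\frac1{n-p+2}\sum_i(1-h_i)P_i\Big\}.$$

By (2.5),

$$\sum_jN_j\xi^tV_j=\sum_j(1-h_j)P_j\,\xi^t(V_j-I)=\sum_jP_j\,\xi_ju_j^t=HI,$$

which gives (2.7).

(III) *The construction for part* (b). Take $H(\xi)=\|\xi\|^{2-p}$, which satisfies (2.8) by (2.12). We claim that for almost every list, and for *every* $\xi\ne0$, the matrices

$$B_j(\xi)=\operatorname{sym}(u_j\xi^tV_j),\qquad j=0,\dots,n,$$

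span the space of symmetric matrices.

If they do not, there are a unit vector $\xi$ and a symmetric matrix $F$ of unit norm that is orthogonal to every $B_j(\xi)$. Then every $u_j$ is a zero of the polynomial

$$u\mapsto(1-\|u\|^2)\,u^tF\xi+(u^t\xi)\,u^tFu.$$

This polynomial is not identically zero. Otherwise its linear part would give $F\xi=0$, and its cubic part would then give $F=0$.

The pairs $(F,\xi)$ form a set of dimension $e=p(p+1)/2+p-2$. Hence the $k$-tuples of vectors that are zeros of one such polynomial form a semialgebraic set of dimension at most $e+k(p-1)$. This set is Lebesgue null in $R^{kp}$ when $k>e$. Take $k=n+1-p$, which exceeds $e$ by the assumption on $n$.

The spanning property does not depend on the order of the points, and it suffices to check that it holds almost surely for independent standard normal points. In that case the matrix with rows $u_j^t$ is distributed as the first $p$ columns of a uniformly distributed orthogonal matrix of order $n+1$. Its first $n+1-p$ rows have a joint Lebesgue density [Eaton (1989), Chapter 7]. This proves the claim.

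The linear operator $\mathcal G_\xi(F)=\sum_j\operatorname{tr}\{B_j(\xi)F\}B_j(\xi)$ on symmetric matrices is thus invertible for all $\xi\ne0$. Put

$$N_j(\xi)=H(\xi)\operatorname{tr}\{B_j(\xi)\,\mathcal G_\xi^{-1}(I)\}\,u_j.$$

These functions are smooth away from $0$, are homogeneous of degree $1-p$ and satisfy (2.7).

Each $N_j$ is a scalar multiple of $u_j$, and hence so is $g_j$. Writing $g_J(z)=\phi\,u_J$, we get

$$\tilde\beta=b+T^{-1}X_0^t\phi=T^{-1}\{X^t(n)Y(n)+X_0^t(X_0b+\phi)\}.$$

This is least squares on the augmented sample, with $\hat Y_0=X_0b+\phi$.

(IV) *Measurability.* In each construction the admissible lists form an open set of full measure. For fixed $K$, the functions $H$ and $N_j$ and their derivatives depend continuously on the list. The constants $K$, $\rho$ and $a$ can therefore be chosen uniformly on any compact subset. Exhaust the open set by an increasing sequence of compact sets, and use the constants of the first one that contains the observed list. Outside the open set put $\tilde\beta=b$. The resulting estimator is measurable and does not involve $f$. □

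## REFERENCES

Azriel, D., Brown, L. D., Sklar, M., Berk, R., Buja, A. and Zhao, L. (2022). Semi-supervised linear regression. *J. Amer. Statist. Assoc.* **117** 2238–2251.

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* **1** 312–321.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* **18** 471–493.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III* **1** 205–230. Academic, New York.

Cohen, A. (1965). Estimates of linear combinations of the parameters in the mean vector of a multivariate distribution. *Ann. Math. Statist.* **36** 78–87.

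Cristóbal Cristóbal, J. A., Faraldo Roca, P. and González Manteiga, W. (1987). A class of linear regression parameter estimators constructed by nonparametric estimation. *Ann. Statist.* **15** 603–609.

Dicker, L. (2012). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics.* IMS, Hayward, Calif.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

Huber, N. and Leeb, H. (2012). Shrinkage estimators for prediction out-of-sample: Conditional performance. arXiv:1209.0899.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

Janssen, P., Swanepoel, J. and Veraverbeke, N. (2001). Efficiency of linear regression estimators based on presmoothing. *Comm. Statist. Theory Methods* **30** 2079–2097.

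Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley, New York.

Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *J. Mach. Learn. Res.* **16** 3475–3486.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics* (I. Olkin et al., eds.) 424–443. Stanford Univ. Press, Stanford, Calif.

Theobald, C. M. (1974). Generalizations of mean square error applied to ridge regression. *J. Roy. Statist. Soc. Ser. B* **36** 103–106.
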